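# Hidden Pairs in Hypergraphs: Detectability, Dense Subgraphs and the Price of Hyperedge Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hypergraph stochastic block model of Ruggeri, Lonardi and De Bacco, the probability of a hyperedge is a sum over its pairs of nodes. Every informative hyperedge can therefore be attributed to one hidden pair, with its other nodes acting as bystanders. We ask whether these pairs can be found, and what the bystanders cost. We answer both questions for a large number $K$ of assortative communities and an arbitrary distribution of hyperedge sizes. Each hidden pair receives a weight determined by the size of its hyperedge. Communities become detectable exactly when the hidden graph has an extensive subgraph whose weight exceeds its number of nodes. Outside degenerate cases, this subgraph also determines the optimal accuracy for nodes and for pairs. Bystanders do not move the limiting threshold when sizes are bounded, multiply it by $3.588\ldots$ at size $K^{1/4}$, and make it diverge at size $K^{1/2}$. The proofs compare the posterior with a random-cluster model on the hidden graph.

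## 1. Introduction

A record of a group interaction says who took part, but not who brought the group together. In the Hypergraph Stochastic Block Model (HySBM) of Ruggeri, Lonardi and De Bacco [1], this distinction has an exact meaning. The rate of a hyperedge is a sum of pairwise affinities, so each hyperedge can be assigned to one term of the sum. In [1], such an assignment appears only as an auxiliary variable of Expectation-Maximization. Here it is the object of inference: *which pair made the hyperedge?*

With few communities, a large hyperedge contains many same-community pairs, and even the true labels do not single one out. With many communities such coincidences are rare, and finding the pairs becomes closely tied to finding the communities.

Rigorous work on sparse hypergraphs has centered on the Kesten–Stigum bound. Its non-uniform version was conjectured in [2] and achieved by Fernandez, Stephan and Zhu [3]. It need not be the information-theoretic threshold, even for two communities [4]. For graphs with many communities, Banks *et al.* [5] locate that threshold up to a constant factor. Chin *et al.* [6] let the number of communities grow with the graph and place the threshold between $1$ and $14$, in terms of the parameter $a$ defined below. We know of no sharp result for many communities and hyperedges of mixed or growing size.

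In spirit, the closest results concern a different problem. Ding and Du [7] showed that the threshold for matching correlated random graphs is set by a densest subgraph. Du [8] bounded the recoverable fraction on both sides through balanced loads [9, 10]. The form of our theorems follows theirs.

In this work we determine the large-$K$ detectability threshold of HySBM for every size distribution, together with bounds on the recoverable nodes and pairs that generically coincide. Our main tool holds for every $K$. Up to normalization, the pairs shared by the truth and a posterior sample are dominated by a random-cluster model, in which the bystanders survive only through the bond probabilities.

## 2. The hypergraph stochastic block model and its hidden pairs

The nodes $V=[N]$ carry independent uniform labels $t_i\in[K]$. We use the symmetric assortative affinities of [1], written as
$$c_{kk'}=c\,(1-\lambda+\lambda K\delta_{kk'}),\qquad 0<\lambda\le1 .$$
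Each set $e$ of size $d$, with $2\le d\le N-2$, is independently a hyperedge of $H$ with probability
$$p_e(t)=\frac1{N\kappa_d}\sum_{\{i,j\}\subset e}c_{t_it_j},\qquad \frac1{\kappa_d}=\frac{\omega_d}{\binom{N-2}{d-2}} .$$
The constants $\omega_d\ge0$ do not depend on $N$, and $0<C'=\sum_d\omega_d<\infty$. The choice in [1] is $\omega_d=1/\binom d2$ for $d\le D$, which gives $C'=2(1-1/D)$.

For a pair $g=\{i,j\}$ let $\chi_t(g)=\mathbf 1\{t_i=t_j\}$, and set $\theta_d=\lambda/\binom d2$. Then
$$p_e(t)=\bar p_d\Big[1-\lambda+\sum_{g\subset e}\theta_dK\chi_t(g)\Big],\qquad \bar p_d=\frac{c\binom d2}{N\kappa_d}.\tag{1}$$
Give each hyperedge a *mark* by choosing one term in the bracket, with probability proportional to its value. The mark is either blank (the term $1-\lambda$) or a same-community pair. The marked pairs, with the sizes of their hyperedges, form the *hidden graph* $G$. Only $H$ is observed.

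The hidden graph has asymptotic mean degree $a_K=c\lambda C'$. To a pair hidden in a hyperedge of size $d$ we give the weight
$$w_d=\max\{0,\log_K(\theta_dK)\}=\Big(1-\log_K\tfrac{\binom d2}{\lambda}\Big)_+\in[0,1].\tag{2}$$
The weights have law $\nu_K=\sum_d(\omega_d/C')\,\delta_{w_d}$.

We first let $N\to\infty$, and "whp" always refers to this limit. The parameters $c,\lambda,\omega$ may depend on $K$, and we assume that
$$a_K\to a\in(0,\infty),\qquad \nu_K\to\nu\ \text{ weakly},\qquad\text{as }K\to\infty .$$
We write $o_K(N)$ for a quantity that is whp at most $\epsilon_KN$ in absolute value, where $\epsilon_K\to0$ is deterministic.

## 3. Inference and the hidden graph

### 3.1. Induced random-cluster representation

We work in the *Poisson model*, where $e$ occurs a Poisson number of times with mean $p_e(t)$ and the copies are marked independently. Anything that holds whp there also holds whp in HySBM (Appendix A). Let $L$ be the likelihood ratio of $H$ against the null Poisson model with means $\bar p_d$.

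Draw labels $t'$ and marks from the posterior given $H$, and let $G'$ be their hidden graph. Given $H$, the truth and the sample are independent and identically distributed. Let $F$ be the set of hyperedges that have the same non-blank mark in both. We regard $F$ as a subgraph of both $G$ and $G'$. Define
$$R(t',F)=K^{-N}\prod_{g\in F}\theta_gK\chi_{t'}(g)\prod_{g\in G\setminus F}(1-\theta_g),\tag{3}$$
where $\theta_g$ is the value of $\theta_d$ for the hyperedge of $g$. This is the unnormalized Edwards–Sokal measure [11] of a ferromagnetic Potts model on $G$.

**Theorem 1.** *Fix $K$ and $\epsilon>0$. For any set $\mathcal A$ of configurations $(t',F)$ that is determined by $(t,G)$,*
$$\mathbb P\big[(t',F)\in\mathcal A\ \text{ and }\ R(\mathcal A)\le e^{-\epsilon N}L\big]\to0 .$$

The proof is in Appendix B. It is a second-moment computation conditioned on the hidden graph, so that only bystanders and blank hyperedges are averaged out.

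### 3.2. Excess weight

At large $K$, Potts models are governed by a supermodular optimization problem [12]. Here a hidden pair earns $w_d\log K$ nats, while fixing the label of a node costs $\log K$. For a node set $U$, let $w(U)$ be the total weight of the edges inside $U$, and put
$$f_s(U)=w(U)-s|U| .$$
Let $\mathbb G_n(a,\nu)$ be the multigraph on $n$ nodes with independent $\mathrm{Poisson}(a/n)$ multiplicities and independent edge weights of law $\nu$.

**Proposition 1.** *For $s>0$, the quantity $n^{-1}\max_Uf_s(U)$ in $\mathbb G_n(a,\nu)$ converges in probability to a constant $\Psi_{a,\nu}(s)$. This function is convex and nonincreasing in $s$, tends to $0$ as $s\to\infty$, and is nondecreasing in $a$.*

We prove this in Appendix A. Define
$$\Psi=\Psi_{a,\nu}(1),\qquad \alpha_-=-\Psi_{a,\nu}'(1+),\qquad\alpha_+=-\Psi_{a,\nu}'(1-),$$
$$a^*(\nu)=\sup\{a:\Psi_{a,\nu}(1)=0\}.$$
Sets that nearly maximize $f_1$ contain a fraction between $\alpha_-$ and $\alpha_+$ of the nodes. By Proposition 1, $a>a^*(\nu)$ implies $\Psi>0$ and $\alpha_->0$.

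## 4. Phase transition

### 4.1. Detectability threshold

The accuracy of an estimator $\hat t(H)$ is the fraction of nodes it labels correctly, maximized over permutations of the labels. Estimators may be randomized.

**Theorem 2.**

1. *If $a<a^*(\nu)$, then for every sufficiently large $K$ the accuracy of every estimator converges in probability to $1/K$.*
2. *A posterior sample has accuracy at least $\alpha_--o_K(1)$. In particular, if $a>a^*(\nu)$, communities are detectable for every sufficiently large $K$.*
3. *Every estimator has accuracy at most $\alpha_++o_K(1)$.*

Part 1 rules out any advantage over guessing at finite $K$, and is proved in Appendix C. Parts 2 and 3 are proved in Appendix D.

### 4.2. Recovering the hidden pairs

A *list* is a set of entries $(e,g)$, computed from $H$, where $e$ is a hyperedge and $g\subset e$ is a pair. An entry has weight $w_{|e|}$, and it is correct if $g$ is the mark of $e$.

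**Theorem 3.**

1. *There is a list whose correct entries weigh at least $(\Psi+\alpha_-)N-o_K(N)$ and whose wrong entries weigh $o_K(N)$.*
2. *Suppose $\nu(\{1\})=0$, and fix $b>0$. In every list of at most $bN$ entries, the correct entries weigh at most $(\Psi+\alpha_+)N+o_K(N)$.*

The proof is in Appendix D. When $\alpha_-=\alpha_+$ and $\nu(\{1\})=0$, the pairs thus split into two classes, up to negligible weight. Those in the set of maximal excess can be named almost without error, and the rest cannot even be shortlisted.

Bounded sizes are a degenerate case. There $\nu=\delta_1$ and $a^*=1$, and a blind guess inside a hyperedge succeeds with positive probability. The natural question is then how many pairs can be named reliably.

**Proposition 2.** *Fix $c$, $\lambda<1$ and a finitely supported $\omega$, with $a=c\lambda C'>1$. Let $y>0$ solve $y=1-e^{-ay}$.*

1. *There is a list with at least $\frac12ay^2N-o_K(N)$ correct entries and $o_K(N)$ wrong ones.*
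2. *For every $K$, every list of $O(N)$ entries satisfies*
$$\mathbb E[\#\text{correct}]\le\tfrac12ay^2N+\tfrac3{1-\lambda}\,\mathbb E[\#\text{wrong}]+o(N).$$

There are about $aN/2$ hidden pairs, so the reliably identifiable fraction tends to exactly $y^2$. This is the fraction lying in the 2-core of $G$. The proof is in Appendix E.

### 4.3. The impact of hyperedge size on detectability

Fix $\lambda$ and take a single size $d=K^{\gamma+o(1)}$ with $\gamma<1/2$, so that $w=1-2\gamma$. Anantharam and Salez [10] show that $\Psi_{a,\delta_1}(s)=\mathbb E(\ell_a-s)_+$, where $\ell_a$ is the limiting balanced load of an Erdős–Rényi graph of mean degree $a$. Its essential supremum $\varrho(a)$ is the limiting maximum subgraph density. By scaling, the detectable phase is
$$(1-2\gamma)\,\varrho(a)>1 .$$
For each $a$ and all but countably many $\gamma$, the optimal fractions of recovered nodes and pairs converge respectively to
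$$\mathbb P(w\ell_a>1)\qquad\text{and}\qquad \frac2a\,\mathbb E\big[\ell_a\mathbf 1\{w\ell_a>1\}\big].$$

When $1/w$ is an integer, $a^*$ is the corresponding orientability threshold [13, 14]. The table compares it with the Kesten–Stigum bound [2, 3], which here reads $c\lambda\sum_d\omega_d\theta_d>1$.

| Size $d$ | Weight | Threshold $a^*$ | Kesten–Stigum value of $a$ |
|---|---|---|---|
| bounded | $1$ | $1$ | $\binom d2/\lambda$ |
| $K^{1/4}$ | $1/2$ | $\approx3.588$ | $\sim K^{1/2}/(2\lambda)$ |
| $K^{1/3}$ | $1/3$ | $\approx5.755$ | $\sim K^{2/3}/(2\lambda)$ |
| $K^{1/2}$ | $0$ | $\infty$ | $\sim K/(2\lambda)$ |

For the normalization used in [1] and fixed $\lambda$, the large-$K$ threshold is
$$2c\lambda\,(1-1/D)=1 .$$
The stability criterion of [1] behaves differently. Its left-hand side does not depend on $K$ and grows like $c\lambda^2\log^2D$, so it predicts detection for any $c,\lambda>0$ once $D$ is large. Theorem 2 excludes this when $c\lambda<1/2$ and $K$ is large. Hence that criterion is not the detectability threshold for mixed sizes.

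## 5. Conclusion

With many communities, inference in HySBM reduces to finding the subgraph of maximal excess weight among the hidden pairs. Bystanders cost $\log\binom d2$ nats per pair, the information needed to point at it. Their effect on the threshold is therefore far milder than the factor $\binom d2$ in the Kesten–Stigum bound.

Our estimators use posterior sampling and are not claimed to be efficient. We have not treated the point $a=a^*$, the optimal node accuracy when $\alpha_-<\alpha_+$, or the rate at which the threshold diverges for $d\ge K^{1/2-o(1)}$. Disassortative affinities and $K$ growing with $N$ also remain open.

## Appendix A. The Poisson model and the hidden graph

### A.1. Transfer to HySBM

We have $\bar p_d=c\,\omega_d(N-1)/\big(2\binom Nd\big)$, so $\max_ep_e=O(1/N)$ and $|H|=O(N)$ whp. Given $t$, the density of the marked Bernoulli model with respect to the marked Poisson model is at most
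$$\prod_{e\in H}\exp(p_e)\prod_{e\notin H}(1-p_e)\exp(p_e)\le\exp\big(O(|H|/N)\big).$$
Hence whp statements transfer. Appendices B–D use the Poisson model.

Put $n=N/K$. Call a labeling *balanced* if every community size $N_k$ is within $N^{2/3}$ of $n$. Both $t$ and $t'$ are balanced whp, and we absorb these fluctuations into $o(n)$ terms.

A given same-community pair marks a Poisson number of hyperedges of size $d$, with mean $\binom{N-2}{d-2}\bar p_d\theta_dK=c\lambda\omega_d/n$. So the communities carry independent copies of $\mathbb G_n(a_K,\nu_K)$, up to $o(1)$ changes in the parameters. In particular, $|G|\le aN$ whp for large $K$.

Given $(t,G)$, the bystanders of the marked hyperedges are independent uniform subsets of the remaining nodes. The blank hyperedges form an independent Poisson process with means $(1-\lambda)\bar p_d$.

### A.2. Proof of Proposition 1

For $x\in[0,1]^n$, let
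$$\phi(x)=\sum_{g=\{i,j\}}w_g\min(x_i,x_j)-s\sum_ix_i=\int_0^1f_s(\{i:x_i>u\})\,du .$$
Then $\max\phi=\max f_s$, and $\phi$ is concave. It has a supergradient whose $i$th coordinate is computed from $i$ and its neighbors and is bounded by $\deg i+s$. Whp $\sum_i(\deg i+s)^2=O(n)$.

Run $m$ steps of projected supergradient ascent from $0$ with step size $m^{-1/2}$. By the standard bound, the averaged iterate $\bar x$ satisfies $\phi(\bar x)\ge\max\phi-O(n/\sqrt m)$. Moreover, $\phi(\bar x)$ is a sum over nodes of functions of their radius-$(m+1)$ neighborhoods, each bounded by $\deg i+s$. By local convergence, $\phi(\bar x)/n$ converges in probability to a constant. Letting $m\to\infty$ proves that the limit exists.

Convexity and monotonicity pass to the limit. Decay in $s$ follows from $f_s(U)\le\sum_i(\tfrac12\deg i-s)_+$. ∎

### A.3. Properties of the hidden graph

The first two facts are standard first-moment bounds for $\mathbb G_n(a,\nu)$.

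**(G1)** For fixed $M$, whp only $o(n)$ edges lie on cycles of length at most $M$. Consequently, any family of node-disjoint cycles has $o(n)$ members.

**(G2)** For every $\epsilon>0$ there is $\eta>0$ such that whp every set $A$ with $|A|\le\eta n$ spans at most $(1+\epsilon)|A|$ edges.

**(G3)** Each community of $G$ can be coupled with $\mathbb G_n(a,\nu)$ so that the absolute differences in weight, summed over all pairs, are $o_K(n)$. To see this, share edges at rate $\min(a,a_K)/n$ and couple their weights optimally. In particular, $\max_{U\subset V}f_s(U)=\Psi_{a,\nu}(s)N+o_K(N)$ for each $s$.

**(G4)** For $\delta>0$ and large $K$, whp every $U\subset V$ with $f_1(U)\ge(\Psi-\delta)N$ satisfies
$$\alpha_--\delta'\le|U|/N\le\alpha_++\delta',$$
where $\delta'\to0$ as $\delta\to0$. The same holds within one community, with $n$ in place of $N$. This follows by applying (G3) at $s=1\pm\sqrt\delta$ to $f_s(U)=f_1(U)+(1-s)|U|$.

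## Appendix B. Proof of Theorem 1

For balanced $t'$, equation (1) gives
$$\Lambda(t'):=\sum_e\big(p_e(t')-\bar p_{|e|}\big)=\frac{a_K+o(1)}{2N}\Big[K\sum_k(N'_k-n)^2-(K-1)N\Big]=O(N^{1/3}),\tag{4}$$
where the prefactor does not depend on $t'$.

The posterior probability of labels $t'$ together with a choice of marks is $L^{-1}K^{-N}e^{-\Lambda(t')}$ times the product of the chosen terms of (1). Summing over the marks that yield a given $F$, we obtain $W(t',F)/L$. Here $W(t',F)$ is $K^{-N}e^{-\Lambda(t')}$ times three kinds of factors, which are independent given $(t,G)$.

* A pair $g\in F$ contributes $\theta_gK\chi_{t'}(g)$.
* A pair $g\in G\setminus F$, hidden in a hyperedge $e$ of size $d$, contributes
$$1-\lambda+\theta_dK\sum_{h\subset e,\ h\ne g}\chi_{t'}(h).$$
Each such $h$ contains a uniformly random bystander. It is therefore monochromatic under $t'$ with probability $(1+O(N^{-1/3}))/K$, uniformly in $d$. Since $\theta_d\binom d2=\lambda$, the factor has mean at most $(1-\theta_d)(1+O(N^{-1/3}))$.
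* The blank hyperedges together contribute $\prod_ep_e(t')/\bar p_{|e|}$, which has mean $e^{(1-\lambda)\Lambda(t')}$.

On the whp event $|G|\le a_KN$, it follows that
$$\mathbb E[W(t',F)\mid t,G]\le e^{o(N)}R(t',F),$$
uniformly over balanced $t'$ and $F\subset G$.

Let $\mathcal A_0$ be the part of $\mathcal A$ where $t'$ is balanced. Up to $o(1)$, the probability in the theorem equals
$$\mathbb E\Big[\frac{W(\mathcal A_0)}L\,;\ L\ge e^{\epsilon N}R(\mathcal A),\ |G|\le a_KN\Big]\le e^{-\epsilon N+o(N)} .$$
Here we used that $W(\mathcal A_0)=0$ almost surely when $R(\mathcal A)=0$. ∎

## Appendix C. The undetectable phase

Assume $a<a^*(\nu)$. Given $G$, let $\mathbb P_0$ be the following law. Each edge $g$ enters $F$ independently with probability $\theta_g$, and each component of $F$ then receives an independent uniform label. Let $\mathrm{cyc}(F)=|F|-N+\#\text{components}$. Then (3) becomes
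$$R=K^{\mathrm{cyc}(F)}\,\mathbb P_0 .$$

**Lemma 1.** *For large $K$, we have $c\lambda\sum_d\omega_d\theta_d<1$, and $Z=\mathbb E_0(2K)^{\mathrm{cyc}(F)}$ is bounded in probability as $N\to\infty$.*

### C.1. Proof of Theorem 2, part 1

Fix $\epsilon>0$. Let $\mathcal A$ be the event that, for some $k,k'$, the number of nodes with $(t_i,t'_i)=(k,k')$ differs from $N/K^2$ by more than $\epsilon N$.

Condition on a balanced $t$ and average $\mathbb P_0$ over $G$. By Lemma 1, $F$ is then a subcritical random graph in each community. Choose $M$ so that the expected number of nodes in components larger than $M$ is below $\epsilon N/4$. One edge changes this number by at most $2M$. By bounded differences, it exceeds $\epsilon N/2$ with probability $e^{-\Omega(N)}$. Hoeffding's inequality controls the labels of the remaining components. Markov's inequality then gives $\mathbb P_0(\mathcal A)\le e^{-\Omega(N)}$ whp.

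Hölder's inequality with $p=\log_K(2K)>1$ now yields, whp,
$$R(\mathcal A)\le Z^{1/p}\,\mathbb P_0(\mathcal A)^{1-1/p}\le e^{-\Omega(N)} .$$
Also $\mathbb E[1/L]\le1$, so $L\ge e^{-\sqrt N}$ whp. By Theorem 1, whp the posterior sample avoids $\mathcal A$.

Put $X_i=\mathbf 1\{t_i=k\}-1/K$, and define $X'$ from $t'$ in the same way. We have shown that $\mathbb E(X\cdot X')^2=o(N^2)$. For any $u(H)\in[0,1]^N$,
$$\mathbb E(u\cdot X)^2\le N\,\mathbb E\big\|\mathbb E[XX^{\mathsf T}\mid H]\big\|_{\mathrm F}\le N\sqrt{\mathbb E(X\cdot X')^2}=o(N^2).$$
Taking $u_i=\mathbf 1\{\hat t_i=k'\}$ shows that each estimated class is split evenly among the true ones, up to $o(N)$ nodes. So the accuracy tends to $1/K$. ∎

### C.2. Proof of Lemma 1

Fix $a'\in(a,a^*)$. The edges of weight one in $\mathbb G_n(a',\nu)$ cannot form a supercritical graph, since its giant component would make $\Psi_{a',\nu}(1)$ positive. Hence $a\,\nu(\{1\})<1$. We can therefore fix $B>1$ and $\beta<1$ such that, for large $K$,
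$$a_K\int B^{w-1}\,d\nu_K(w)<\beta .\tag{5}$$
Since $\theta_d\le K^{w_d-1}$, the first claim follows once $K\ge B$.

Let $\Gamma$ range over the connected subgraphs of $G$ with minimum degree at least two. If $\Gamma$ has $v$ nodes and $v+r-1$ edges, set
$$z(\Gamma)=(2K)^r\prod_{g\in\Gamma}\theta_g\le2^rK^{1+w(\Gamma)-v}.$$
The number $\mathrm{cyc}(F)$ is the sum of $r$ over the components of the 2-core of $F$. Summing over all families of disjoint subgraphs gives $Z\le\prod_\Gamma(1+z(\Gamma))$. It thus suffices to bound $\sum_\Gamma z(\Gamma)$ within one community.

*Small subgraphs.* Explore $\Gamma$ from any node as follows. Take the earliest discovered node that has an unused edge, and walk along unused edges until a previously discovered node is reached. Repeat until all edges are used, which takes exactly $r$ walks.

There are at most $n^v$ choices for the ordered nodes and $v^r$ for the endpoints of the walks. The starting indices are nondecreasing, so they admit at most $\binom{v+r}r$ choices. The same bound holds for the lengths of the walks.

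Choose $x>0$ with $\beta(1+x)^2<1$, and put $\eta=x^2/(2B)$. Define
$$\tilde z(\Gamma)=2^rB^{w(\Gamma)-v}=2^rB^{r-1}\prod_{g\in\Gamma}B^{w_g-1}.$$
Using (5) and $\binom{v+r}r\le(1+x)^{v+r}x^{-r}$, we obtain
$$\mathbb E\sum_{\Gamma:\,v\le\eta n}\tilde z(\Gamma)\le\sum_{v\le\eta n,\ r\ge1}2v\,\beta^{v+r-1}\binom{v+r}r^2\Big(\frac{2Bv}n\Big)^{r-1}\le\frac2{\beta x^2}\sum_{v,r\ge1}v\,\big[\beta(1+x)^2\big]^{v+r}<\infty .$$
With $q=\log_BK\ge1$ we have $z\le K\tilde z^{\,q}$. Hence, over these subgraphs, $\sum z\le K(\sum\tilde z)^q$ is bounded in probability.

*Large subgraphs.* We claim that there is $\sigma>0$, independent of $K$, such that for large $K$ whp $f_1(U)\le-\sigma n$ whenever $|U|\ge\eta n$. By (G3), it is enough to prove this in $\mathbb G_n(a,\nu)$.

Let $\bar w$ be the mean of $\nu$. The claim is trivial if $\bar w=0$. Otherwise, take the best set of size at least $\eta n$ and add an independent copy of $\mathbb G_n(a'-a,\nu)$. The set gains weight at least $(a'-a)\bar w\eta^2n/2-o(n)$. Since $\Psi_{a',\nu}(1)=0$, the claim follows.

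Whp the community has at most $an$ edges. So the large subgraphs contribute at most $4^{an}K^{1-\sigma n}$, which tends to zero once $K^\sigma>4^a$. ∎

## Appendix D. Recovery of nodes and pairs

For a partition $\mathcal P$ of the nodes of a weighted graph, let
$$\mathrm{val}(\mathcal P)=\sum_{C\in\mathcal P}\big(f_1(C)+1\big).$$
Write $\mathrm{val}^*$ for the maximum, and call $\mathrm{val}^*-\mathrm{val}(\mathcal P)$ the *deficit* of $\mathcal P$. Singletons contribute zero, and blocks without a cycle contribute at most zero. So (G1) gives, in $G$,
$$\max f_1\le\mathrm{val}^*\le\max f_1+o(N).$$

For $F\subset G$, put $\mathrm{val}(F)=w(F)-N+\#\text{components}$. This is the value of the component partition $\mathcal P_F$, minus the weight of the edges of $G\setminus F$ inside its blocks. From (3),
$$\sum_{t'}R(t',F)\le K^{\mathrm{val}(F)}.\tag{6}$$

We use four lemmas, which are proved in D.4–D.7.

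**Lemma 2.** *Whp $L\ge K^{\max f_1}e^{-(a_K+1)N}$.*

**Lemma 3.** *Fix $\zeta,\epsilon\in(0,1)$. Whp the following holds in $\mathbb G_n(a,\nu)$, and also in $G$ with $N$ in place of $n$. Let $S$ maximize $f_{1+\epsilon}$ in some spanning subgraph, and let $\mathcal P$ have deficit at most $\zeta n$ in the whole graph. Then the edges inside $S$ that join different blocks weigh at most $5\zeta n/\epsilon$.*

**Lemma 4.** *Suppose $\Psi>0$. For every $\delta>0$ there is $\zeta>0$ such that whp every partition of $\mathbb G_n(a,\nu)$ with deficit at most $\zeta n$ has a block $C$ with $f_1(C)\ge(\Psi-\delta)n$.*

**Lemma 5.** *Let $\mu$ be a measure of mass at most $bN$ on a finite set, both determined by $H$. Let $T$ be a subset computed from $H$ and the true labels and marks. Let $T'$ be computed in the same way from the posterior sample. If $\mu(T\cap T')\le\epsilon N$ whp, then $\mu(T)\le2\sqrt{b\epsilon}\,N$ whp.*

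### D.1. The shared pairs are nearly optimal

In D.1–D.3, take $K$ large and set
$$\zeta=\frac{2a+4}{\log K},\qquad\epsilon=\zeta^{1/4}.$$
By (6), the configurations with $\mathrm{val}(F)<\mathrm{val}^*-\zeta N$ have $R$-mass at most $2^{aN}K^{\mathrm{val}^*-\zeta N}$. By Lemma 2, this is whp at most $e^{-N}L$. Theorem 1 gives
$$\mathrm{val}(F)\ge\mathrm{val}^*-\zeta N\quad\text{whp}.\tag{7}$$

Let $S^-$ maximize $f_{1+\epsilon}$ and $S^+$ maximize $f_{1-\epsilon}$ in $G$, with a fixed tie-breaking rule. Both sets maximize $f_1$ up to $\epsilon N$. By (G3) and (G4), up to errors $o_K(N)$,
$$\alpha_-N\le|S^\pm|\le\alpha_+N,\qquad w(S^\pm)=\Psi N+|S^\pm| .\tag{8}$$

### D.2. Lower bounds

*Theorem 3, part 1.* By (7) and Lemma 3, the edges of $G\setminus F$ inside $S^-$ weigh at most $5\zeta N/\epsilon+\zeta N=o_K(N)$. By exchangeability, this bound and (8) also hold with $G'$ in place of $G$. List the edges of $G'$ inside $S^-(G')$, together with their hyperedges. The entries that belong to $F$ are correct, which proves the claim.

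*Theorem 2, part 2.* If $\Psi=0$, then $\alpha_-=0$ and there is nothing to prove. Otherwise fix $0<\delta<\Psi/5$.

The gap $\mathrm{val}^*-\mathrm{val}(F)$ is a sum of nonnegative contributions, one per community. By (7), all but $\sqrt\zeta K$ communities contribute at most $\sqrt\zeta n$. By (G3) and Lemma 4, for large $K$ each of these contains a component $C$ of $F$ whose $F$-edges weigh at least $|C|+(\Psi-2\delta)n$. By (G4), $|C|\ge(\alpha_--\delta')n$, where $\delta'\to0$ as $\delta\to0$.

Both $t$ and $t'$ are constant on each such component. Two of them cannot share a $t'$-label. If they did, their union would have $f_1\ge2(\Psi-2\delta)n>(\Psi+\delta)n$ within one community of $G'$, contradicting (G3) for $G'$.

A single permutation therefore aligns $t'$ with $t$ on all these components. The accuracy is at least $(1-\sqrt\zeta)(\alpha_--\delta')$, and $\delta$ is arbitrary. ∎

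### D.3. Upper bounds

Let $U$ be the union of the components of $F$ with more than $\epsilon^{-2}$ nodes. Let $F_0$ be the set of edges in the other components. By (G1),
$$\mathrm{val}(F)\le f_1(U)+\epsilon^2N-\sum_{g\in F_0}(1-w_g)+o(N).$$
Together with (7), this gives
$$\big(\max f_1-f_1(U)\big)+\sum_{g\in F_0}(1-w_g)\le3\epsilon^2N.\tag{9}$$
Supermodularity of $w$ and optimality of $S^+$ give
$$w(U)-w(U\cap S^+)\le w(U\cup S^+)-w(S^+)\le(1-\epsilon)|U\setminus S^+|.\tag{10}$$
Hence $f_1(U)\le\max f_1-\epsilon|U\setminus S^+|$, and (9) implies $|U\setminus S^+|\le3\epsilon N$.

*Theorem 2, part 3.* Consider the configurations in which, under some permutation, $t'$ agrees with $t$ on at least $\epsilon N$ nodes outside $U$. Such an agreement prescribes the labels of at least $\epsilon^3N$ components of $F$. By (6), these configurations have $R$-mass at most
$$K!\,2^{(a+1)N}K^{\mathrm{val}^*-\epsilon^3N}.$$
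Since $\epsilon^3\log K\to\infty$, Lemma 2 and Theorem 1 exclude them for large $K$. So whp, under every permutation, $t'$ and $t$ agree on at most $4\epsilon N$ nodes outside $S^+$.

Now take any estimator, and regard its random seed as part of $H$. Let $T$ be the set of nodes outside $S^+$ that it labels correctly under its best permutation. On $T\cap T'$, the labelings $t$ and $t'$ agree up to one permutation. Thus $|T\cap T'|\le4\epsilon N$ whp, and Lemma 5 gives $|T|=o_K(N)$. The bound follows from (8).

*Theorem 3, part 2.* Since $\nu(\{1\})=0$, only $o_K(N)$ edges of $G$ have weight above $1-\epsilon$. By (9), at most $3\epsilon N$ other edges belong to $F_0$. Together with (10), this shows that the edges of $F$ not inside $S^+$ weigh $o_K(N)$.

Given a list, let $T$ be the set of its correct entries whose pair is not inside $S^+$. Every entry of $T\cap T'$ is an edge of $F$ not inside $S^+$. Lemma 5, applied to the weight measure on the list, shows that $T$ weighs $o_K(N)$. The other correct entries weigh at most $w(S^+)$, and (8) completes the proof. ∎

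### D.4. Proof of Lemma 2

Consider a partial labeling $\tau:U\to[K]$ whose classes have size at most $2n$. It has at most $N^2/K$ monochromatic pairs. Let $Y_\tau$ be the sum of $w_{|e|}$ over the hyperedges containing such a pair.

Under the null model, the numbers of these hyperedges of each size $d$ are independent Poisson variables. Their means are at most
$$\frac{N^2}K\binom{N-2}{d-2}\bar p_d=\frac{Nc\lambda\omega_d}{K\theta_d}.$$
Since $K^{w_d}-1\le K\theta_d$, we get $\mathbb E_{\rm null}K^{Y_\tau}\le e^{a_KN}$.

Let $J=\max_{U,\tau}K^{Y_\tau-|U|}$. Bounding the maximum by the sum gives
$$\mathbb E[J/L]\le\mathbb E_{\rm null}J\le2^Ne^{a_KN}.$$
So $L\ge Je^{-(a_K+1)N}$ whp. Finally, restricting $t$ to a maximizer of $f_1$ shows that $J\ge K^{\max f_1}$ whp. ∎

### D.5. Proof of Lemma 3

Let $x$ be the weight in question. Call a nonempty intersection of a block with $S$ *small* if it has at most $1/\zeta$ nodes. Suppose there are $m$ small intersections, with union $A$. At most $\zeta n$ intersections are not small.

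Merging all blocks that meet $S$ raises the value by at most $\zeta n$, so
$$x\le m+2\zeta n .$$
By optimality of $S$, the edges inside $S$ that touch $A$ weigh at least $(1+\epsilon)|A|$. By (G1), those inside the small intersections weigh at most $|A|-m+\zeta n$ in total. Hence
$$(1+\epsilon)|A|\le x+|A|-m+\zeta n\le|A|+3\zeta n .$$
So $m\le|A|\le3\zeta n/\epsilon$, and $x\le5\zeta n/\epsilon$. ∎

### D.6. Proof of Lemma 4

We divide a nearly optimal set into boundedly many well-connected pieces, and then join the pieces by sprinkling.

Fix $0<\epsilon<\min(\delta,\Psi,1)/3$. Write the graph as the union of independent graphs $G_1\sim\mathbb G_n(a-\epsilon,\nu)$ and $G_2\sim\mathbb G_n(\epsilon,\nu)$. Let $S$ maximize $f_{1+\epsilon}$ in $G_1$. Whp this maximum is at least $(\Psi-2\epsilon)n>0$.

Take $\eta$ from (G2), applied with $\epsilon/2$. Optimality of $S$ implies that
$$w_{G_1}(A,S\setminus A)\ge\epsilon|A|/2\qquad\text{for all }A\subset S\text{ with }|A|\le\eta n,\tag{11}$$
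where the left side is the weight of the $G_1$-edges between the two sets. In particular, $|S|>\eta n$.

Put $\xi=5\zeta/\epsilon$ and $\tau=2\xi/(\epsilon\eta)$. Using only $G_1$, partition $S$ into sets $X_1,\dots,X_r$ of size at least $\eta n$, such that the $G_1$-edges between different sets weigh at most $(r-1)\xi n$. Choose $r$ as large as possible. Then $1\le r\le1/\eta$.

Let $\mathcal P$ have deficit at most $\zeta n$, and let $Y$ be any union of its blocks. By Lemma 3, splitting $X_i$ along $Y$ cuts additional weight at most $\xi n$. By maximality of $r$, one of the two parts has fewer than $\eta n$ nodes. Its $G_1$-boundary in $S$ weighs at most $r\xi n$, so by (11) it has at most $\tau n$ nodes.

Take $\zeta$ small enough that $\tau<\eta/3$. Adding blocks to $Y$ one at a time now shows that a single block $C_i$ contains all but $2\tau n$ nodes of $X_i$.

The sets $X_i$ are independent of $G_2$, and $\bar w>0$ because $\Psi>0$. So whp, for all $i\ne j$, the isolated edges of $G_2$ between $X_i$ and $X_j$ weigh at least $\epsilon e^{-2}\bar w\eta^2n$. These edges form a matching, so at most $4\tau n$ of them fail to join $C_i$ to $C_j$. For small $\zeta$, the rest weigh more than $\xi n$. Lemma 3 then forces all the $C_i$ to be one block $C$.

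Thus $|S\setminus C|\le2\tau n/\eta$. For small $\zeta$, (G2) and Lemma 3 give
$$f_1(C\cap S)\ge(\Psi-2\epsilon-\xi-4\tau/\eta)\,n .$$
Replacing $C$ by $C\cap S$ and singletons raises the value by at most $\zeta n$. Hence $f_1(C)\ge f_1(C\cap S)-\zeta n$, which exceeds $(\Psi-\delta)n$ for small $\zeta$. ∎

### D.7. Proof of Lemma 5

Let $A$ be the event $\mu(T)>2\sqrt{b\epsilon}\,N$, let $A'$ be its counterpart for $T'$, and put $q=\mathbb P(A\mid H)$. Conditional independence and the Cauchy–Schwarz inequality give
$$\mathbb E\big[\mathbf 1_A\mathbf 1_{A'}\,\mu(T\cap T')\mid H\big]=\int\mathbb P(A,\ x\in T\mid H)^2\,d\mu(x)\ge4\epsilon Nq^2 .$$
By hypothesis, the left side has expectation at most $\epsilon N\,\mathbb Eq^2+o(N)$. Hence $\mathbb Eq^2\to0$. ∎

## Appendix E. Bounded hyperedge sizes

### E.1. Proof of Proposition 2, part 1

We use standard facts about the 2-core of a random graph with mean degree $a>1$ [15, 16]. It has $(ay^2/2+o(1))n$ edges. Only $o(n)$ of its nodes lie on isolated cycles. The fraction of nodes on its degree-two paths longer than $M$ tends to zero as $M\to\infty$.

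Let $S$ maximize $f_{1+\epsilon}$ in $\mathbb G_n(a,\delta_1)$. Every node of $S$ has degree at least two within $S$, so $S$ lies in the 2-core. Let $A$ be the rest of the core. By optimality, at most $(1+\epsilon)|A|$ core edges touch $A$. With degrees taken in the core, this gives
$$\sum_{i\in A}(\deg i-2)+\#\{\text{edges between }A\text{ and }S\}\le2\epsilon n .$$
So $A$ consists of isolated cycles, at most $2\epsilon n$ nodes of degree at least three, and at most $3\epsilon n$ degree-two paths. Therefore $|A|/n\to0$ as $n\to\infty$ and then $\epsilon\to0$. In the same limit, $w(S)/n\to ay^2/2$.

Next, $\epsilon|S|\le\max f_1-\max f_{1+\epsilon}$, so convexity gives $|S|\le(\alpha_-+o(1))n$. Hence $w(S)\le(\Psi+\alpha_-+o(1))n$, and
$$\Psi+\alpha_-\ge ay^2/2 .$$
All the weights $w_d$ in use tend to one as $K\to\infty$. The claim now follows from Theorem 3, part 1. ∎

### E.2. Proof of Proposition 2, part 2

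We work directly in the Bernoulli model. Fix $M$. Call a correct entry $(e,g)$ *pendant* if deleting its edge from $G$ leaves one endpoint in a component $X$ of at most $M$ nodes that does not contain the other endpoint. By local convergence, the expected number of non-pendant hidden pairs is at most $(ay^2/2+\epsilon_M)N+o(N)$, where $\epsilon_M\to0$ as $M\to\infty$.

Fix $(e,g)$. Consider a configuration of labels, marks and hypergraph in which this entry is listed and pendant. Assume that $t$ is balanced and that $H$ has maximum degree at most $\sqrt N$. Both conditions hold whp, so the other configurations contribute $o(N)$ listed entries in expectation.

Make the mark of $e$ blank, and give $X$ any one of the $K$ labels. This produces $K$ configurations with the same $H$, in each of which the entry is wrong. Each image has at most two preimages, since the original configuration is determined by which endpoint lies in $X$.

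The probability of a configuration is $K^{-N}$ times three products: the factors $\bar p_d$ of its hyperedges, the marked terms of (1), and $\prod_{h\notin H}(1-p_h(t))$. Our operation leaves the first product unchanged and multiplies the second by $(1-\lambda)/(\theta_{|e|}K)$.

It multiplies the third by $1+o(1)$, for the following reasons.

* By (4), $\sum_hp_h$ changes by $o(1)$.
* The total absolute change of the $p_h$ is $O(1)$ and each $p_h$ is $O(1/N)$, so second-order terms are negligible.
* At most $M\sqrt N$ hyperedges of $H$ meet $X$, so omitting them changes the sum by $o(1)$.

Since $\theta_{|e|}\le1$, summing over configurations and entries gives
$$(1-\lambda-o(1))\,\mathbb E[\#\text{listed pendant entries}]\le2\,\mathbb E[\#\text{wrong}]+o(N).$$
Adding the non-pendant pairs and letting $M\to\infty$ proves the claim. ∎
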